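# The cutting plane rank of a random intersection of knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds of cutting planes are needed to solve a random binary program with $n$ variables and a fixed number $m\ge 2$ of knapsack constraints. Weight vectors and profits are independent with bounded densities, the weights are bounded but may have any sign pattern, and all constraints bind nondegenerately in the limiting linear program. With high probability the answer is $\Theta(\log n)$. This holds for Chvátal–Gomory cuts, for split cuts, and for the family of all cuts obtainable from $k$ aggregated rows, for every $1\le k<m$. Before this threshold the $k$-row cuts stall: one round closes a fraction $(k/m)^2+o(1)$ of the integrality gap, and $o(\log n)$ further rounds add only $o(1)$. In the same model, all valid inequalities with integer coefficients of size at most $n^\alpha$, $0\le\alpha<1$, together close a fraction $\alpha^2+o(1)$.

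## 1 Introduction

Knapsack polytopes have been studied since the seventies [1], and their inequalities became a standard tool for general binary programs with the work of Crowder, Johnson and Padberg [8]. Louveaux and Weismantel [17] asked how much the individual knapsacks reveal about their intersection. They found inequalities for two constraints that are valid for no aggregation of them, introduced the incomplete set inequalities, and compared these with the two knapsack hulls on random instances.

Cuts can of course be iterated. After one round there are many new rows to aggregate, and they carry information from all the original constraints. One might therefore expect a few rounds of single-row cuts to recover most of what is missing. We show that on random instances they recover almost nothing for a long time, and we determine how long.

We use the following notation. The matrix $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$, and
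$$X_i=\{x\in\{0,1\}^n:(Ax)_i\le b_i\},\qquad X=X_1\cap\dots\cap X_m,\qquad P=\{x\in[0,1]^n:Ax\le b\}.$$
For a profit vector $c$, let $\operatorname{val}(Q)=\max\{c\cdot x:x\in Q\}$. A relaxation $Q$ *closes the fraction*
$$\frac{\operatorname{val}(P)-\operatorname{val}(Q)}{\operatorname{val}(P)-\operatorname{val}(X)}$$
of the gap. A *round* adds all cuts of a given family. The Euclidean norm is $|\cdot|$, and logarithms are natural. "With high probability" (w.h.p.) refers to $n\to\infty$. The letter $C$ denotes constants that may change from line to line.

We prove the following for fixed $m\ge2$ and continuous random data with all constraints binding, as specified in Assumption 1.

* W.h.p., $O(\log n)$ rounds of Chvátal–Gomory cuts give the exact integer optimum.
* For $1\le k<m$ and $1\le t=o(\log n)$, $t$ rounds of all $k$-row cuts close the fraction $(k/m)^2+o(1)$. The hull of $k$ original rows, added to $P$, already achieves this. Improving on it by a constant takes $\Omega(\log n)$ rounds.
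* For fixed $0\le\alpha<1$, the valid inequalities with integer coefficients bounded by $n^\alpha$ close the fraction $\alpha^2+o(1)$.

For two knapsacks, then, $\operatorname{conv}(X_1)\cap\operatorname{conv}(X_2)$ closes a quarter of the gap. Iterated single-row cuts stay at a quarter for $o(\log n)$ rounds and finish within $O(\log n)$ rounds. The incomplete set inequalities alone close a vanishing fraction.

Random binary programs were analysed by Lueker [18] and by Dyer and Frieze [12], who bounded the gap by $O(\log^2n/n)$. Borst, Dadush and Mikulincer [6] extended this to many distributions. Dey, Dubey and Molinaro [10] deduced from the gap bound that branch-and-bound trees have polynomial size. Our results are a counterpart for cutting planes. We know of no earlier rank bounds for this model beyond the worst-case ones. For example, the Chvátal rank in the cube is $O(n^2\log n)$ [13] and can be $\Omega(n^2)$ [20].

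Knapsack and aggregation closures are studied in [15, 5, 11]. Linear rank lower bounds for one-row and two-row cuts are known for parity systems with linearly many constraints [9, 16]. A probabilistic comparison of one round of split and triangle cuts, in a continuous corner model, is given in [2].

Section 2 describes the closures, the random model and the neighbourhood of the LP optimum. Section 3 proves a rounding theorem, from which Section 4 derives the lower bound on the number of rounds. Section 5 proves the matching upper bound by a randomized version of the scaling method of [13]. Section 6 treats inequalities with small coefficients.

## 2 Knapsack closures and random instances

To make the lower bound as strong as possible, we use a generous notion of a $k$-row cut.

**Definition 1** Let $Q\subseteq[0,1]^n$ be compact and convex. Let $\sigma:\mathbb R^n\to\mathbb R^l$ be affine and nonnegative on $Q$, so that $\sigma$ lists the slacks of $l$ valid inequalities. For $U\in\mathbb R^{k\times l}$ put
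$$M(\sigma,U)=\{(z,s)\in\{0,1\}^n\times\mathbb R^l_+:Us=U\sigma(z)\}.$$
The *$k$-row closure* $R_k(Q)$ consists of the $x\in Q$ such that $(x,\sigma(x))$ lies in the closed convex hull of $M(\sigma,U)$ for all $l$, $\sigma$ and $U$. Its iterates are denoted by $R_k^t(Q)$.

The multipliers may have any sign. Hence the definition covers $k$ tableau rows with continuous slacks, as in Section 5 of [17]. The operator $R_k$ is monotone in $Q$ and keeps all binary points of $Q$. Also $R_{k+1}(Q)\subseteq R_k(Q)$.

The Chvátal closure $Q'$ consists of the $x\in Q$ with $w\cdot x\le\lfloor\max_{y\in Q}w\cdot y\rfloor$ for all $w\in\mathbb Z^n$. Its iterates are denoted by $Q^{(t)}$.

**Observation 1** (i) $R_k(Q)$ lies in the convex hull of the binary solutions to any $k$ inequalities valid for $Q$. In particular $R_m(P)=\operatorname{conv}(X)$.

(ii) $R_1(Q)$ lies in the split closure of $Q$, and hence in $Q'$.

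*Proof:* For (i), take $U$ to be the identity. For (ii), let $(w,w_0)$ be integral, and let the affine function $g$ be positive at all points of $Q$ with $w\cdot x\le w_0$ or $w\cdot x\ge w_0+1$. By separation, there are $\lambda_1,\lambda_2\ge0$ such that
$$\sigma_1=g+\lambda_1(w\cdot x-w_0),\qquad \sigma_2=g+\lambda_2(w_0+1-w\cdot x)$$
are nonnegative on $Q$. For $U=(1,-1)$, every point of $M(\sigma,U)$ satisfies
$$s_1-\lambda_1(w\cdot z-w_0)=s_2-\lambda_2(w_0+1-w\cdot z).$$
One side is nonnegative because $w\cdot z$ is an integer, so both are. At $(x,\sigma(x))$ this gives $g(x)\ge0$. □

All statements about random instances refer to the following model.

**Assumption 1** The number $m\ge2$ is fixed, and $a_1,\dots,a_n,c_1,\dots,c_n$ are independent. The $a_j$ have a fixed bounded density $f_0$ supported in the unit ball. The $c_j$ have a fixed density $f\le\varphi$. The right-hand side is $b=n\beta$, and there is $u^\circ\in\mathbb R^m$ with positive entries such that
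$$\beta=\mathbb E\big[a_1\mathbf 1\{c_1>u^\circ\cdot a_1\}\big],\qquad \rho:=\int f(u^\circ\cdot a)f_0(a)\,da>0 .$$

The vector $u^\circ$ is the limiting dual solution, and $\rho$ is the density of the reduced costs at zero. We put
$$L=\log n,\qquad \gamma=\frac{3L^2}{2\pi^2\rho\,n}.$$

**Example 1** Let all weights and profits be uniform on $[0,1]$, and let $b_i=\beta_0n$ with $0<\beta_0<1/2$. After scaling the rows, Assumption 1 holds with $u^\circ$ a multiple of the all-ones vector $\mathbf 1$. For mixed sign patterns one may take any $f_0$, $f$ and $u^\circ>0$ with $\rho>0$, and let the formula define $\beta$.

We shall use that the map
$$(u,r)\mapsto f(u\cdot a+r)f_0(a)\in L^1(da)\quad\text{is continuous near }(u^\circ,0).\tag{1}$$
This is clear if $f$ is continuous with compact support. The general case follows by $L^1$ approximation, since $u\cdot a_1$ has a uniformly bounded density for $u$ near $u^\circ$.

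Almost surely, each set $B$ of $m$ columns determines a unique $u$ with $c_j=u\cdot a_j$ for $j\in B$, and no other column satisfies this equation. Given $B$, put
$$\hat x_j=\mathbf 1\{c_j>u\cdot a_j\},\quad r_j=|c_j-u\cdot a_j|,\quad v_j=(1-2\hat x_j)a_j,\quad e=b-A\hat x .$$
Call $j\notin B$ *cheap* if $r_j\le n^{-1/2}$.

When $B$ is an optimal basis, these data are dependent. We compare them with a *reference model*. There we fix $m$ columns that determine a vector $u$ with $|u-u^\circ|\le n^{-1/3}$, draw the other columns independently, and replace $e$ by an independent uniform point of the ball of radius $m$.

**Lemma 1** W.h.p. there is a set $B$ for which $u$ is an optimal dual solution, $|u-u^\circ|\le n^{-1/3}$ and $|e|\le m$. Consider a property of the columns in $B$, the cheap pairs $(r_j,v_j)$ and $e$. If it holds with probability $1-o(1)$ in the reference model, uniformly in the fixed columns, then it holds w.h.p. for this $B$.

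*Proof:* The dual problem minimizes the convex function $u\cdot b+\sum_j(c_j-u\cdot a_j)^+$ over $u\ge0$. A subgradient is $n(\beta-\psi_n(u))$, where
$$\psi_n(u)=\frac1n\sum_ja_j\mathbf 1\{c_j>u\cdot a_j\}.$$
Let $\psi=\mathbb E\psi_n$. The uniform deviation bound for bounded VC classes [21, Sections 2.6 and 2.14] gives $\mathbb E\sup_u|\psi_n(u)-\psi(u)|\le Cn^{-1/2}$. We have $\psi(u^\circ)=\beta$. By (1), the derivative of $\psi$ at $u^\circ$ is $-\int aa^Tf(u^\circ\cdot a)f_0(a)\,da$, which is negative definite.

Fix $T>0$. For large $n$, with probability at least $1-C/T$, we therefore have $(u-u^\circ)\cdot(\beta-\psi_n(u))>0$ on the sphere $|u-u^\circ|=T/\sqrt n$. Then the minimizers form a nonempty polytope in the enclosed ball, and a vertex of this polytope is determined by some $B$. As $u>0$, complementary slackness gives an optimal $x^*$ with $Ax^*=b$ that agrees with $\hat x$ outside $B$. Hence $|e|\le m$.

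Now fix one of the at most $n^m$ sets $B$. The inequality $|u-u^\circ|\le T/\sqrt n$ forces $|c_j-u^\circ\cdot a_j|\le T/\sqrt n$ for all $j\in B$. This has probability at most $(2\varphi T/\sqrt n)^m$.

Condition on such columns in $B$, on the cheap columns, and on the set of $j$ with $c_j-u\cdot a_j>n^{-1/2}$. Except with probability $e^{-n/C}$, this set has at least $n/C$ elements. Its vectors $a_j$ are independent with uniformly bounded densities. A sum of $l$ such vectors in $\mathbb R^m$ has density at most $Cl^{-m/2}$ [4]. So $e$ has conditional density at most $Cn^{-m/2}$. The property thus fails with probability at most
$$C/T+n^m(2\varphi T/\sqrt n)^m\big(Cn^{-m/2}\,o(1)+e^{-n/C}\big).$$
Let $n\to\infty$ and then $T\to\infty$. □

From now on $B$ is the set of Lemma 1. We complement variables by $y_j=|x_j-\hat x_j|$, which commutes with all our closures. With $V=(v_1,\dots,v_n)$, the constraints read $s(y):=e-Vy\ge0$, and
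$$\Delta(y):=\operatorname{val}(P)-c\cdot x=r\cdot y+u\cdot s(y).$$
We number the columns outside $B$ so that $r_1\le r_2\le\cdots$, and put $B$ last.

**Lemma 2** Fix $\kappa>0$, $1\le k\le m$, $0<\alpha<1$ and $0<h<k\alpha$. W.h.p.:

(i) $\max_{j\le\kappa L}|2\rho nr_j-j|=o(L)$;

(ii) no $y\in\{0,1\}^n$ has $r\cdot y\le h^2\gamma$ and $0\le s_i(y)\le n^{-\alpha}$ for all $i\le k$.

*Proof:* We work in the reference model. By (1), before sorting, each $r_j$ has density $2\rho(1+o(1))$ on $[0,n^{-1/2}]$. Part (i) follows from binomial concentration.

For (ii), put $\lambda=\pi^2\rho n/(3hL)$, so that $\lambda h^2\gamma=hL/2$. The number of binary $y$ with $r\cdot y\le h^2\gamma$ is at most
$$2^me^{hL/2}\prod_{j\text{ cheap}}(1+e^{-\lambda r_j}).$$
Since $\int_0^\infty\log(1+e^{-t})\,dt=\pi^2/12$, the logarithm of the product has mean $(h/2+o(1))L$ and variance $O(L)$. So w.h.p. there are at most $n^{h+o(1)}$ such $y$. Over the choice of $e$, each satisfies the slack conditions with probability at most $Cn^{-k\alpha}$. □

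By (i), w.h.p. at most $(2\rho+1)L$ indices have $r_j\le L/n$. Therefore
$$\|y\|_1\le(2\rho+1)L+(n/L)\,\Delta(y)\qquad\text{for all }y\in P.\tag{2}$$

## 3 Rounding with $k$ precise constraints

Meeting $k$ random equations to precision $1/N$ takes about $N^k$ candidates. This suggests that a fractional point with entropy above $k\log N$ is an average of such solutions. To iterate closures we need more, because the equations may be perturbed adversarially and must be handled all at once.

Throughout this section we fix $1\le k\le m$ and $\varepsilon,\kappa,p_0>0$, and let $N\to\infty$. Let $K\le\kappa\log N$, and let $p\in[p_0,1-p_0]^K$ satisfy
$$\sum_{j\le K}H(p_j)\ge(k+\varepsilon)\log N,\qquad H(t)=-t\log t-(1-t)\log(1-t).$$
In particular $K\ge(1+\varepsilon)\log N$. Let $v_1,\dots,v_K$ be independent random vectors in the unit ball of $\mathbb R^m$, with densities bounded by a fixed constant. All constants and error terms depend only on these fixed parameters.

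**Theorem 1** There are $\delta,\Gamma>0$ such that the following holds with probability $1-o(1)$. Extend $v_1,\dots,v_K$ by arbitrary vectors of the unit ball to a matrix $V\in\mathbb R^{m\times n}$, and extend $p$ by zeros. Let
$$g_i(d)=N\lambda_i\cdot Vd+w_i\cdot d,\qquad|\lambda_i|\le1,\quad\|w_i\|_\infty\le1\qquad(i=1,\dots,k)$$
be any linear forms of this shape. Then every $x\in[0,1]^n$ with $\|x-p\|_1\le\delta K$ is a convex combination of points $z\in\{0,1\}^n$ with $|g_i(z-x)|\le\Gamma$ for all $i$.

The proof takes four lemmas, in which $V=(v_1,\dots,v_K)$. It uses Fourier analysis, as the discrepancy theorem of [6] does. Fix $\zeta>0$ so small that
$$\zeta K\le\tfrac{\varepsilon}{20}\log N\qquad\text{and}\qquad p_0^{-\zeta K}\le N^{\varepsilon/4}.$$
In particular $\zeta\le1/20$.

**Lemma 3** There is $\theta>0$ such that, with probability $1-o(1)$, every $\lambda\in\mathbb R^m$ with $|\lambda|\le N^{m+2}$ satisfies
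$$\operatorname{dist}(\lambda\cdot v_j,2\pi\mathbb Z)\ge\theta\min(1,|\lambda|)$$
for all but at most $\zeta K$ indices $j$.

*Proof:* The case $|\lambda|<1$ follows from $|\lambda|=1$ by scaling. Take a $\theta$-net of the shell $1\le|\lambda|\le N^{m+2}$ with at most $(CN^{m+2}/\theta)^m$ points. For a net point, $\lambda\cdot v_j$ has density at most $C/|\lambda|$ on $[-|\lambda|,|\lambda|]$. It is thus within $2\theta$ of $2\pi\mathbb Z$ with probability at most $C\theta$. This happens for more than $\zeta K$ indices with probability at most $2^K(C\theta)^{\zeta K}$. For small $\theta$, the union bound tends to zero. □

On this event, every $J\subseteq[K]$ with $|J|\ge K/2$ satisfies, for all $\lambda\in\mathbb R^m$,
$$\sum_{j\in J}(\lambda\cdot v_j)^2\ge\frac{K|\lambda|^2}{C},\qquad\big\|V_J^T(V_JV_J^T)^{-1}\lambda\big\|_\infty\le\frac{C|\lambda|}{K}.\tag{3}$$

The next lemma counts linearly independent tuples, a device familiar from random linear codes.

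**Lemma 4** Let $\xi_1,\dots,\xi_l\in\mathbb R^k$ be independent with densities at most $C_1$. Let $G_z:\mathbb R^k\to[0,1]$, for $z\in\{0,1\}^l$, satisfy $\sum_z\int G_z\le1$. Then for every integer $d\ge1$,
$$\Pr\Big[\sum_zG_z\Big(\sum_jz_j\xi_j\Big)\ge2^d\Big]\le(C_12^{1-d})^d.$$
In particular, for fixed $C_1$ and $\chi>0$, the sum exceeds $N^\chi$ with probability $\exp(-\Omega(\log^2N))$.

*Proof:* Let $S$ be the sum, over all linearly independent tuples $(z^1,\dots,z^d)$, of the product of the corresponding terms. A subspace of dimension $i$ contains at most $2^i$ binary vectors. So the event implies $S\ge2^{(d-1)d}$.

An independent tuple has a $d\times d$ minor of absolute value at least one. Conditioning on the $\xi_j$ outside this minor shows that the $d$ sums $\sum_jz^i_j\xi_j$ have joint density at most $C_1^d$. Hence $\mathbb ES\le C_1^d$, and Markov's inequality applies. □

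Let $\mu_q$ be the product measure on binary vectors with mean $q$. Partition $[K]$ into $J_1,J_2,J_3$ with $|J_2|=|J_3|=\lfloor\frac\varepsilon4\log N\rfloor$. Then $\sum_{j\in J_1}H(p_j)\ge(k+\varepsilon/2)\log N$. Define
$$\mathcal T=\{z\in\{0,1\}^K:\mu_p(z_{J_1})\le N^{-k-\varepsilon/4}\},$$
where $\mu_p(z_{J_1})$ is the marginal probability of $z_{J_1}$. On $\mathbb R^k$ we use the following kernel and its Fourier transform:
$$\Lambda(y)=N^k\prod_i(1-N|y_i|)^+,\qquad\hat\Lambda(\xi)=\prod_i\operatorname{sinc}^2\frac{\xi_i}{2N},\qquad\operatorname{sinc}t=\frac{\sin t}{t}.$$
Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0(y)=(2\pi)^{-k}\int_{|\xi|\le1/2}\hat\Lambda(\xi)e^{i\xi\cdot y}d\xi$. These functions are even and $O(N^{k+1})$-Lipschitz, and $|\Lambda_0|\le1$. In the rest of this section, $U$ ranges over the $k\times m$ matrices with orthonormal rows.

**Lemma 5** There is $\chi>0$ such that, with probability $1-o(1)$,
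$$\big|\mathbb E_{z\sim\nu}[\mathbf 1_{\mathcal T}(z)\Lambda_1(y-UVz)]\big|\le N^{-\chi}$$
for all $U$, all $|y|\le K$, and all $\nu$ obtained from $\mu_p$ by fixing at most $\zeta K$ coordinates.

*Proof:* Fix $U,y,\nu$, and put $Y_i=\sum_{j\in J_i}z_jUv_j$. The vectors $Uv_j$ have bounded densities. We have
$$|1-p_j+p_je^{it}|^2=1-2p_j(1-p_j)(1-\cos t).$$
Hence there is a constant $0<\chi<1/6$ such that, on the event of Lemma 3,
$$|\mathbb E_\nu e^{i\xi\cdot Y_2}|\le N^{-6\chi}\qquad\text{for }1/2\le|\xi|\le N^{m+2}.$$
After decreasing $\chi$, all atoms of the marginal of $\nu$ on $J_3$ are at most $N^{-6\chi}$.

Consider $F_1(\cdot)=\mathbb E_\nu[\mathbf 1_{\mathcal T}\Lambda(\cdot-Y_1)]$. On $\mathcal T$ we have $\nu(z_{J_1})\le N^{-k}$, so Lemma 4 applies at each point. The function $F_1$ is supported in a ball of radius $K+1$, and a net of polynomial size gives $\sup F_1\le2N^\chi$. The failure probability is $\exp(-\Omega(\log^2N))$. As $\int F_1\le1$, we also get $\int F_1^2\le2N^\chi$.

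Next let $F_2(\cdot)=\mathbb E_\nu[\mathbf 1_{\mathcal T}\Lambda_1(\cdot-Y_1-Y_2)]$. The integral of $\hat\Lambda$ over $|\xi|>N^{m+2}$ is $O(1/N)$. The bounds above and Plancherel's theorem give
$$\sup|F_2|\le3N^\chi,\qquad\int F_2^2\le2N^{\chi-12\chi}+O(1/N)\le N^{-6\chi}.\tag{4}$$

As in the covering argument of Erdős and Rényi [14], fresh vectors now take us from most targets to a prescribed one. The square of the quantity in the lemma is
$$\big(\mathbb E_\nu F_2(y-Y_3)\big)^2\le\sum_{z\in\{0,1\}^{J_3}}\nu(z)\,F_2(y-Y_3(z))^2 .$$
Condition on vectors $v_j$, $j\in J_1\cup J_2$, for which (4) holds. After division by $9N^{-4\chi}$, the terms on the right satisfy the hypothesis of Lemma 4. So their sum is at most $9N^{-3\chi}$, except with probability $\exp(-\Omega(\log^2N))$.

There are at most $3^K=N^{O(1)}$ measures $\nu$. A union bound over these and over nets of polynomial size for $U$ and $y$ finishes the proof. □

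From now on we assume the events of Lemmas 3 and 5, and the argument is deterministic. Call $J\subseteq[K]$ *large* if $|J|\ge(1-\zeta/3)K$.

**Lemma 6** There are $0<\eta_0\le p_0/2$ and $\Gamma_0$ with the following property for large $N$. Let $J$ be large, and let $q\in[0,1]^K$ be binary outside $J$ with $|q_j-p_j|\le\eta_0$ on $J$. Then for all $U$ and all $W\in[-1,1]^{k\times K}$ there is a random binary $z$, equal to $q$ outside $J$, such that always
$$\|UV(z-q)\|_\infty\le1/N,\qquad\|W(z-q)\|_\infty\le\Gamma_0,$$
and such that $\|\mathbb Ez-q\|_\infty\le\eta_0/2$.

*Proof:* Take $\eta_0\le\min(\zeta/6,p_0/2)$. Let $z\sim\mu_q$, $Y=UV(z-q)$ and $Z=W(z-q)$. We shall reweight $\mu_q$.

We have $\|q-p\|_1\le\zeta K/2$. So $-\log\mu_p(z_{J_1})$ has mean at least $(k+3\varepsilon/8)\log N$. Hoeffding's inequality gives $\mu_q(\mathcal T)\ge1-N^{-\Omega(1)}$.

We first remove the high frequencies. For $j\in J$ and $|t_j|\le\eta_0$, consider the complex measure $(1-q_j,q_je^{it_j})$ on $\{0,1\}$. It equals $(1-p_j,p_j)$ plus two point masses of total modulus at most $3\eta_0$. Expand the product over $j\in J$. Apply Lemma 5, with $y=UVq$, to the terms with at most $\zeta K/3$ point masses, and bound the others trivially. This gives
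$$\big|\mathbb E[\mathbf 1_{\mathcal T}\Lambda_1(Y)e^{it\cdot z}]\big|\le(1+3\eta_0)^KN^{-\chi}+2^K(3\eta_0)^{\zeta K/3}(N^k+1).$$
Fix $\eta_0$ so small that the right side is at most $N^{-\chi/2}$. The same bound holds with an extra factor $z_j-q_j$, which turns the $j$th measure into two point masses of total modulus at most one.

Let $0<\eta\le\eta_0/k$. Below, the constants $C$ do not depend on $\eta$. For $\|\omega\|_\infty\le\eta$, and for $\psi=1$ or $\psi=z_j-q_j$, we have shown that
$$\mathbb E[\psi\mathbf 1_{\mathcal T}\Lambda(Y)e^{i\omega\cdot Z}]=\frac1{(2\pi)^k}\int_{|\xi|\le1/2}\hat\Lambda(\xi)\,\mathbb E[\psi e^{i\tau\cdot(z-q)}]\,d\xi+O(N^{-\Omega(1)}).\tag{5}$$
Here $\tau$ is the restriction of $V^TU^T\xi+W^T\omega$ to $J$, and $\|\tau\|_\infty\le1$.

We next estimate the low frequencies. Put $\sigma_j^2=q_j(1-q_j)$ and $S=S(\xi,\omega)=\sum_{j\in J}\sigma_j^2\tau_j^2$. The factor $\mathbb Ee^{i\tau_j(z_j-q_j)}$ has modulus at most $e^{-\sigma_j^2\tau_j^2/3}$. It differs from $e^{-\sigma_j^2\tau_j^2/2}$ by at most $\sigma_j^2|\tau_j|^3$. Hence
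$$|\mathbb Ee^{i\tau\cdot(z-q)}-e^{-S/2}|\le C\|\tau\|_\infty Se^{-S/3},\qquad|\mathbb E[(z_j-q_j)e^{i\tau\cdot(z-q)}]|\le C\|\tau\|_\infty e^{-S/3}.$$
By (3) and the triangle inequality, $|\xi|\le C(\eta+\sqrt{S/K})$. For $K\ge\eta^{-2}$ this gives $\|\tau\|_\infty\le C\eta(1+\sqrt S)$. Both errors are therefore at most $C\eta e^{-S/4}$.

Define
$$\mathcal O=\{(\xi,\omega):|\xi|\le\tfrac12,\ \|\omega\|_\infty\le\eta\},\qquad I=\eta^{-k}\int_{\mathcal O}e^{-S/4}.$$
Since $S\le1$ on $K^{-1/2}\mathcal O$, we have $I\ge K^{-k}/C$. The error in (5) is thus $o(I)$. Since $S$ is a quadratic form, scaling gives $\eta^{-k}\int_{\mathcal O/4}e^{-S/2}\ge4^{-2k}I$.

Our weight is
$$\Theta(z)=\mathbf 1_{\mathcal T}(z)\,\Lambda(Y)\prod_i\operatorname{sinc}^4(\eta Z_i/4)\ge0 .$$
The product is the average of $e^{i\omega\cdot Z}$ when each $\omega_i$ is a sum of four independent uniform variables on $[-\eta/4,\eta/4]$. This $\omega$ has density at most $C\eta^{-k}$, and at least $\eta^{-k}/C$ where $\|\omega\|_\infty\le\eta/4$. Also $\hat\Lambda\ge1/2$ on $|\xi|\le1/2$. Averaging (5), we obtain for small $\eta$ and large $N$
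$$\mathbb E\Theta\ge I/C,\qquad|\mathbb E[(z_j-q_j)\Theta]|\le C\eta I .$$
Moreover $Z_i^2\prod_l\operatorname{sinc}^4(\eta Z_l/4)\le16\eta^{-2}\prod_l\operatorname{sinc}^2(\eta Z_l/4)$. The same argument, with sums of two uniform variables, gives $\mathbb E[Z_i^2\Theta]\le C\eta^{-2}I$.

Consider the distribution proportional to $\Theta\mu_q$. It always has $\|Y\|_\infty\le1/N$, and each coordinate of its mean is within $C\eta$ of $q$. The event $\|Z\|_\infty\le\eta^{-2}$ has probability at least $1-C\eta^2$. Condition on this event, fix $\eta$ small enough, and set $\Gamma_0=\eta^{-2}$. □

*Proof of Theorem 1:* Choose $U$ whose row space contains all $\lambda_i$, and let $W$ have rows $w_i$.

Suppose first that $x$ is binary outside a large set $J$, with $|x_j-p_j|\le\eta_0/2$ on $J$. Define
$$\mathcal D=\{d\in\mathbb R^J:\|d\|_\infty\le\eta_0/2,\ \|UVd\|_\infty\le1/N,\ \|Wd\|_\infty\le\Gamma_0\},$$
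$$\mathcal H=\operatorname{conv}\{z\in\{0,1\}^n:\|UV(z-x)\|_\infty\le2/N,\ \|W(z-x)\|_\infty\le2\Gamma_0\}.$$
For each $q\in x+\mathcal D$, Lemma 6 gives a point $\mathbb Ez\in\mathcal H$ with $q-\mathbb Ez\in\mathcal D$. Hence $x+\mathcal D\subseteq\mathcal H+\mathcal D$. Comparing support functions, as in Rådström's cancellation law, gives $x\in\mathcal H$.

For general $x$, let $J=\{j\le K:|x_j-p_j|\le\eta_0/4\}$. This set is large if $\delta=\zeta\eta_0/12$. Write $x$ as a convex combination of vertices $x'$ of the polytope
$$\{x'\in[0,1]^n:x'_J=x_J,\ Vx'=Vx,\ Wx'=Wx\}.$$
Each vertex has at most $m+k$ fractional coordinates outside $J$. Round them at random, preserving the mean, to obtain $x''$. Then add the correction $V_J^T(V_JV_J^T)^{-1}V(x'-x'')$ on $J$. It has mean zero, and by (3) its entries are $O(1/K)$.

Thus $x$ is a convex combination of points $\tilde x$ of the first kind with $V\tilde x=Vx$ and $\|W(\tilde x-x)\|_\infty\le C$. The theorem follows with $\Gamma=2\sqrt k+2\Gamma_0+C$. □

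## 4 The strength of iterated knapsack cuts

We return to the random program. The first step is to find a point that has the required entropy at small cost.

**Lemma 7** Fix $1\le k\le m$, $0<\alpha\le1$ and $h>k\alpha$, and put $N=n^\alpha$. There are $K=\Theta(L)$ and $p$ as in Section 3 such that w.h.p. the conclusions of Lemma 3 and Theorem 1 hold for the matrix $V$ of the program. Moreover, w.h.p. there are points $p^\tau\in[0,1]^n$, for $0\le\tau\le1$, supported on $[K]$ and satisfying
$$s(p^\tau)=\tau\mathbf 1,\quad\|p^\tau-p\|_\infty=o(1),\quad\|p^\tau-p^0\|_1\le C\tau,\quad r\cdot p^\tau\le(h^2+o(1))\gamma .$$

*Proof:* Put $p_j=\big(1+\exp\frac{\pi^2j}{6hL}\big)^{-1}$ for $j\le K=\lfloor\kappa L\rfloor$. We use the integrals
$$\int_0^\infty H\Big(\frac1{1+e^t}\Big)dt=\frac{\pi^2}6,\qquad\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12}.$$
By the first, $\lim_{n}L^{-1}\sum_jH(p_j)$ tends to $h$ as $\kappa\to\infty$. So the entropy condition holds for some fixed $\kappa$ and $\varepsilon$. By the second and Lemma 2(i), $r\cdot p\le(h^2+o(1))\gamma$.

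In the reference model, condition on the $r_j$. The cheap $v_j$ are then independent, with densities proportional to
$$f(u\cdot v-r_j)f_0(v)+f(r_j-u\cdot v)f_0(-v).$$
By (1), these densities are uniformly bounded and are within $o(1)$ of an even density in $L^1$. So Section 3 applies, and Chebyshev's inequality gives $|Vp|=o(L)$ w.h.p. Lemma 1 transfers both facts to the program.

With $J=[K]$, define $p^\tau=p+V_J^T(V_JV_J^T)^{-1}(e-\tau\mathbf 1-Vp)$. The claims follow from (3) and $\sum_{j\le K}r_j=O(\gamma)$. □

We now protect such a point against many rounds, following the general method of Chvátal, Cook and Hartmann [7]. The protecting sets are balls in the norm
$$\|d\|=\max(N|Vd|,\|d\|_1).$$
Fix $\bar p\in[0,1]^n$ with $\|\bar p-p\|_1\le\delta K/2$, and put $Q_\lambda=\{y\in[0,1]^n:\|y-\bar p\|\le\lambda\}$. One round reduces the radius by at most a constant.

**Lemma 8** If the conclusion of Theorem 1 holds, then $Q_\lambda\subseteq R_k(Q_{\lambda+k\Gamma})$ for $0\le\lambda\le\delta K/2$.

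*Proof:* Let $x\in Q_\lambda$, and let $\sigma,U$ be as in Definition 1 for $Q_{\lambda+k\Gamma}$. This set is the intersection of the cube with a ball whose interior meets the cube. By convex separation, $\sigma=\sigma'+\sigma''$ for affine maps with $\sigma'\ge0$ on the cube and $\sigma''\ge0$ on the ball.

The linear parts of the components of $U\sigma''$ span a space of dimension $k'\le k$. By Auerbach's lemma and the Hahn–Banach theorem, this space has a basis $g_1,\dots,g_{k'}$ of dual norm one, and there are vectors $d_1,\dots,d_{k'}$ of norm one with $g_i(d_j)=\mathbf 1\{i=j\}$. Every form of dual norm one has the shape required in Theorem 1. So there is a random binary $z$ with mean $x$ and $|g_i(z-x)|\le\Gamma$ for all $i$.

Put $y=x+\sum_ig_i(z-x)d_i$. Then $y$ lies in the ball, $\mathbb Ey=x$, and $U\sigma''(y)=U\sigma''(z)$. Therefore $s=\sigma'(z)+\sigma''(y)$ is nonnegative and satisfies $Us=U\sigma(z)$. Thus $(z,s)\in M(\sigma,U)$, and its mean is $(x,\sigma(x))$. □

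**Theorem 2** Under Assumption 1, for every $\varepsilon>0$ there is $\delta_0>0$ such that w.h.p., for all $1\le k\le m$ and $1\le t\le\delta_0\log n$,
$$(k^2-\varepsilon)\gamma\le\operatorname{val}(P)-\operatorname{val}\big(P\cap\operatorname{conv}(X_1\cap\dots\cap X_k)\big)\le\operatorname{val}(P)-\operatorname{val}(R_k^t(P))\le(k^2+\varepsilon)\gamma .$$
In particular, w.h.p. $X\neq\emptyset$ and the gap is $(m^2+o(1))\gamma$. For $1\le t=o(\log n)$, the fraction of the gap closed by $R^t_k(P)$ tends to $(k/m)^2$ in probability.

*Proof:* Let $0<h<k$, and choose $\alpha<1$ with $h<k\alpha$. Since $u_in^{-\alpha}\gg\gamma$, Lemma 2(ii) shows that
$$r\cdot y+\sum_{i\le k}u_is_i(y)\ge h^2\gamma$$
is valid for $X_1\cap\dots\cap X_k$. On $P$ the left side is at most $\Delta(y)$. Taking $h$ close to $k$ gives the first inequality. The second is Observation 1.

For the third, apply Lemma 7 with $\alpha=1$ and $h$ slightly larger than $k$. Put $\lambda_0=\delta K/2$ and $\bar p=p^{\lambda_0/n}$. Then $Q_{\lambda_0}\subseteq P$. By Lemma 8 and monotonicity, $\bar p\in R_k^t(P)$ whenever $tk\Gamma\le\lambda_0$. Finally,
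$$\Delta(\bar p)\le(h^2+o(1))\gamma+O(L/n)=(h^2+o(1))\gamma .$$
The statement about the gap is the case $k=m$, $t=1$. □

## 5 Closing the gap

We now show that logarithmically many Chvátal rounds close the gap exactly. Eisenbrand and Schulz [13] derive an inequality from successively finer roundings of its coefficients, paying on the order of the dimension at each scale. By (2), our effective dimension is $O(\log n)$. But the number of scales is unbounded, so their scheme would lose an unbounded factor.

We round at random instead. The price of a scale then depends on the number of nearly optimal solutions, and the prices have a bounded sum relative to $\log n$. The following count extends the isolation argument for the winner gap, for which see [3].

**Lemma 9** Let $X\subseteq\{0,1\}^n$ be fixed and nonempty, and let the $c_j$ be independent with densities at most $\varphi$. For $\lambda>0$, the expected number of $z\in X$ with $c\cdot z\ge\operatorname{val}(X)-\lambda$ is at most $\exp(4\sqrt{\varphi n\lambda})$.

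*Proof:* A family of binary vectors *shatters* $S\subseteq[n]$ if its restrictions to $S$ give all of $\{0,1\}^S$. By Pajor's lemma [19], the size of a family is at most the number of sets that it shatters.

Fix $S$ with $|S|=d$, and fix the profits outside $S$. For $T\subseteq S$, let $F(T)$ be the largest profit outside $S$ of a point of $X$ whose support meets $S$ in $T$. If the nearly optimal points shatter $S$, then all numbers $F(T)+\sum_{j\in T}c_j$ lie in an interval of length $\lambda$.

Suppose this holds for both $c_S$ and $c'_S$. Comparing $T=\{j:c_j>c_j'\}$ with $S\setminus T$ gives $\|c_S-c_S'\|_1\le2\lambda$. So $S$ is shattered with probability at most $(4\varphi\lambda)^d/d!$. Summing over $S$ gives at most
$$\sum_d\frac{(4\varphi n\lambda)^d}{d!^2}\le\exp(4\sqrt{\varphi n\lambda}).\qquad\square$$

The next statement is deterministic.

**Proposition 1** Let $P\subseteq[0,1]^n$ be a polytope with $X=P\cap\{0,1\}^n\ne\emptyset$. Let $z^*$ minimize $\ell(y)=\ell_0+w\cdot y$ over $X$, and put $\operatorname{ex}(z)=\ell(z)-\ell(z^*)$. Let $D$ be an integer, larger than an absolute constant, such that

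(a) $\|y\|_1\le D+\ell(y)$ on $P$, and $\ell(z^*)\le D$;

(b) for every $\lambda\ge1$, at most $\exp\sqrt{D\lambda}$ points of $X$ have $\operatorname{ex}(z)\le\lambda$;

(c) $\operatorname{ex}(z)\ge D^{-2}$ for all $z\in X\setminus\{z^*\}$.

Then $\ell(y)\ge\ell(z^*)$ is valid for $P^{(t)}$ for some $t\le CD$, where $C$ is absolute.

We prepare the proof with a version of the face induction of [7, 13], arranged so that the dimension is paid for only once. Put $F_S=\{y:y_j=1\text{ for }j\in S\}$ and $\operatorname{opt}(g)=\min_{z\in X}g\cdot z$. If $\|g-w\|_\infty\le1/2$, then (a) gives
$$\ell_0+g\cdot y\ge\|y\|_1/2-D\quad\text{on }P,\qquad\ell_0+\operatorname{opt}(g)\le2D.\tag{6}$$

**Definition 2** An inequality has *level* $T$ if it is valid for $P^{(2(T+6D-|S|))}\cap F_S$ for every $S$ with $|S|\le6D$.

Inequalities valid for $P$ have level $0$. Level $T$ implies level $T+1$, and convex combinations preserve the level.

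**Lemma 10** Assume (a). Let $\eta>0$ and $g\in\eta\mathbb Z^n$ with $\|g-w\|_\infty\le1/2$, and let $s\ge0$ be an integer. If $g\cdot y\ge\tau$ has level $T$, then $g\cdot y\ge\min(\operatorname{opt}(g),\tau+s\eta)$ has level $T+s+1$.

*Proof:* We use the standard face property. If an integral inequality is valid for a compact convex set $Q$ and has equality set $E$, then $Q'\cap E\subseteq(Q\cap E)'$. Indeed, by compactness, a cut for $Q\cap E$ lifts to $Q$ after adding a large integer multiple of that inequality. This applies in particular to the faces $F_S$.

One level therefore suffices to round $\tau$ up to a multiple of $\eta$. It remains to consider $\tau\in\eta\mathbb Z$ with $\tau+\eta\le\operatorname{opt}(g)$. We show that level $T$ for $g\cdot y\ge\tau$ gives level $T+1$ for $g\cdot y\ge\tau+\eta$, by downward induction on $|S|$.

For $|S|=6D$ this follows from (6). For smaller $S$, put
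$$Q=P^{(2(T+6D-|S|))}\cap F_S,\qquad G=\{y\in Q:g\cdot y=\tau\}.$$
The induction hypothesis for $S\cup\{j\}$ shows that $y_j<1$ on $G$ for every $j\notin S$. So $G'$ contains at most the incidence vector of $S$. But $G$ contains no binary point, and hence $G'=\emptyset$. Thus $g\cdot y>\tau$ on $Q'$, and $g\cdot y\ge\tau+\eta$ on $Q''$. The face property for $F_S$ completes the step. □

*Proof of Proposition 1:* Put $\eta_i=2^{-i}$ and $I=\lceil4\log_2D\rceil$. Round each coordinate of $w$ up or down to $\eta_I\mathbb Z$, and call the result $w^I$. Since $w$ is a convex combination of such vectors, it suffices to show that $w^I\cdot y\ge w^I\cdot z^*$ has level $O(D)$.

By (a), every $z\in X$ has $\|z-z^*\|_1\le4D+\operatorname{ex}(z)$. Together with (c) this gives
$$w^I\cdot(z-z^*)\ge\operatorname{ex}(z)/2.\tag{7}$$

Define random vectors $w^{I-1},\dots,w^1$ as follows. To pass from $w^i$ to $w^{i-1}$, add an independent fair $\pm\eta_i$ to each coordinate that is an odd multiple of $\eta_i$. Then $w^i\in\eta_i\mathbb Z^n$ and $\mathbb E[w^{i-1}\mid w^i]=w^i$. The coordinates of $w^i$ are independent, and $w^i_j$ stays in a fixed interval of length $\eta_i$ containing $w_j$.

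We first bound the regret $\operatorname{reg}_i=w^i\cdot z^*-\operatorname{opt}(w^i)$. Put
$$\sigma_i=\max(\eta_i^{1/3},D^{-1/4})\le1,\qquad\mu=\sigma_i/\eta_i\ge1,\qquad\tau_i=6\sigma_i\eta_iD .$$
Hoeffding's lemma and (7) give
$$\mathbb Ee^{\mu\operatorname{reg}_i}\le\sum_{z\in X}\exp\Big(\frac{\sigma_i^2(4D+\operatorname{ex}(z))}8-\frac{\mu\operatorname{ex}(z)}2\Big)\le e^{\sigma_i^2D/2}\sum_{z\in X}e^{-\mu\operatorname{ex}(z)/4}.$$
Group the points by $j=\lfloor\operatorname{ex}(z)\rfloor$, and use (b) together with $\sqrt{2Dj}\le\mu j/8+4D/\mu$. The last sum is then at most $e^{\sqrt D}+8e^{4D/\mu}\le9e^{4\sigma_i^2D}$. Therefore
$$\mathbb E(\operatorname{reg}_i-\tau_i)^+\le\mathbb Ee^{\mu(\operatorname{reg}_i-\tau_i)}\le9e^{-\sigma_i^2D}\le9e^{-\sqrt D}.\tag{8}$$

Next we derive, for every possible value of $w^i$, an inequality
$$w^i\cdot y\ge w^i\cdot z^*-d_i$$
of level $T_i$, where $d_i$ is a function of $w^i$. By (6) and Lemma 10, we can take $d_1=\operatorname{reg}_1$ and $T_1=6D+1$. For $i>1$, average the inequalities for $w^{i-1}$ given $w^i$. Then apply Lemma 10 with $s_i=\lceil12\sigma_{i-1}D\rceil+1$. This yields
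$$d_i=\max\big(\operatorname{reg}_i,\ \mathbb E[d_{i-1}\mid w^i]-s_i\eta_i\big),\qquad T_i=T_{i-1}+s_i+1 .$$
Since $s_i\eta_i\ge\tau_{i-1}+\eta_i$, Jensen's inequality gives
$$\mathbb E(d_i-\tau_i)^+\le\mathbb E(\operatorname{reg}_i-\tau_i)^++\mathbb E(d_{i-1}-\tau_{i-1})^+ .$$
By (8), for large $D$ we obtain $\mathbb Ed_{I-1}\le\tau_{I-1}+9Ie^{-\sqrt D}\le s_I\eta_I$. Also $\operatorname{reg}_I=0$ by (7). Hence $d_I=0$. Finally,
$$T_I\le6D+1+\sum_{i<I}\big(12D(2^{-i/3}+D^{-1/4})+3\big)=O(D).\qquad\square$$

We can now determine the order of the rank.

**Theorem 3** Under Assumption 1 there are constants $\delta_0,C>0$ such that w.h.p. the following holds. For the Chvátal closure, for the split closure, and for each $R_k$ with $1\le k<m$, the least number of rounds after which the value of the relaxation equals $\operatorname{val}(X)$ lies between $\delta_0\log n$ and $C\log n$.

*Proof:* By Observation 1 and monotonicity, it suffices to prove the lower bound for $R_{m-1}$ and the upper bound for the Chvátal closure. The lower bound follows from Theorem 2 with $\varepsilon=1$.

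For the upper bound, apply Proposition 1 in the variables $y$, with $\ell=(n/L)\Delta$ and $D=\lceil CL\rceil$ for a large constant $C$. Condition (a) follows from (2) and Theorem 2.

Now condition on $A$, with $X\neq\emptyset$. By Lemma 9, the expected number of points with $\operatorname{ex}(z)\le\lambda$ is at most $\exp(4\sqrt{\varphi L\lambda})$. By Markov's inequality and a union bound, w.h.p. this number is at most $\exp(5\sqrt{\varphi L\lambda})$ for all integers $\lambda\ge1$. This gives (b) when $D\ge50\varphi L$. The count is always at least one, so (c) fails with probability at most $\exp(4\sqrt{\varphi L}/D)-1=o(1)$. □

The theorem counts rounds. It does not bound the number of individual cuts or the effort of finding them, and it leaves the leading constants open.

## 6 The strength of inequalities with small coefficients

Cover inequalities and the incomplete set inequalities of [17] have coefficients in $\{0,\pm1\}$. The latter use both constraints at once, so Theorem 2 does not limit them. We show that the size of the coefficients is a separate obstruction.

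Let $P_\alpha$ be the set of points of $P$ that satisfy every inequality $w\cdot x\le w_0$ that is valid for $X$ and has $w\in\mathbb Z^n$, $\|w\|_\infty\le n^\alpha$. This family is unchanged by complementing variables.

**Theorem 4** Under Assumption 1, for fixed $0\le\alpha<1$, the fraction of the gap closed by $P_\alpha$ tends to $\alpha^2$ in probability.

*Proof:* For the upper bound, take $\alpha<\alpha'<1$ and $h>m\alpha'$. Apply Lemma 7 with $k=m$ and $N=n^{\alpha'}$, and put $\tau=\Gamma/N$. Theorem 1, with $g_i(d)=N(Vd)_i$, shows that every $y\in[0,1]^n$ with $\|y-p\|_1\le\delta K$ and $s(y)=\tau\mathbf 1$ lies in $\operatorname{conv}(X)$.

We claim that $p^0\in P_\alpha$. Let $w\cdot y\le w_0$ belong to the family, and put $J=[K]$. If $w_J=0$, then $w\cdot p^0=w\cdot p^\tau\le w_0$. Otherwise write $w_J=V_J^T\lambda+d$ with $V_Jd=0$. By (3), $|\lambda|\le Cn^\alpha$.

If $|d|<1/2$, then $|\lambda|\ge1/2$, since $w_J$ has a nonzero integer entry. Lemma 3, applied to $2\pi\lambda$, then gives $|d_j|\ge\theta/(2\pi)$ for some $j$. So $|d|\ge1/C$ in every case. The point $p^\tau+\frac{p_0}2d/|d|$ lies in $\operatorname{conv}(X)$, and hence
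$$w_0\ge w\cdot p^\tau+\tfrac{p_0}2|d|\ge w\cdot p^0-Cn^{\alpha-\alpha'}+1/C\ge w\cdot p^0 .$$
This proves the claim. Now $\Delta(p^0)\le(h^2+o(1))\gamma$, and $h$ can be taken arbitrarily close to $m\alpha$.

For the lower bound, let $0<\alpha'<\alpha$ and $0<h<m\alpha'$. By Lemma 2(ii), the inequality
$$\sum_j\min\Big(\frac{r_j}{h^2\gamma},1\Big)y_j+n^{\alpha'}\sum_is_i(y)\ge1$$
is valid for $X$. Multiply it by $L^2$ and round the coefficients of $y$ up. The result is valid and has integer coefficients of size $O(L^2n^{\alpha'})\le n^\alpha$. So every $y\in P_\alpha$ satisfies
$$\frac{r\cdot y}{h^2\gamma}+n^{\alpha'}\sum_is_i(y)+\frac{\|y\|_1}{L^2}\ge1 .$$
Suppose that $\Delta(y)\le h^2\gamma$. Then the second term is $O(n^{\alpha'}\gamma)=o(1)$, and the third is $o(1)$ by (2). Hence $\Delta\ge(h^2-o(1))\gamma$ on all of $P_\alpha$. Let $h$ approach $m\alpha$, and compare with the gap in Theorem 2. □

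In particular, all cover and incomplete set inequalities together close a vanishing fraction of the gap in this model. This is consistent with the experiments in [17], where the instances are small and the objective is chosen close to the normal vector of the inequality under study.

## References

[1] E. Balas. Facets of the knapsack polytope. *Mathematical Programming*, 8:146–164, 1975.

[2] A. Basu, G. Cornuéjols, and M. Molinaro. A probabilistic analysis of the strength of the split and triangle closures. In *Proc. IPCO*, 2011.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[4] S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *Journal of Mathematical Sciences*, 199:100–106, 2014.

[5] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming*, 171:331–359, 2018.

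[6] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *Proc. SODA*, 2023. arXiv:2203.11863.

[7] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[8] H. Crowder, E. L. Johnson, and M. Padberg. Solving large-scale zero-one linear programming problems. *Operations Research*, 31:803–834, 1983.

[9] S. Dash and Y. Dubey. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344, 2021.

[10] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. In *Proc. SODA*, 2021. arXiv:2007.15192.

[11] S. S. Dey, A. Iroume, and G. Wang. The strength of multi-row aggregation cuts for sign-pattern integer programs. arXiv:1711.06963, 2017.

[12] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14:162–176, 1989.

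[13] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23:245–261, 2003.

[14] P. Erdős and A. Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique*, 14:127–138, 1965.

[15] M. Fischetti and A. Lodi. On the knapsack closure of 0-1 integer linear programs. *Electronic Notes in Discrete Mathematics*, 36:799–804, 2010.

[16] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. In *Proc. CCC*, 2021. arXiv:2102.05019.

[17] Q. Louveaux and R. Weismantel. Polyhedral properties for the intersection of two knapsacks. *Mathematical Programming*, 113:15–37, 2008.

[18] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability – Computer Science: The Interface*, volume 1, pages 489–504. Birkhäuser, 1982.

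[19] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[20] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
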